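\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bx}{\mathbf x}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bF}{\mathbf F}

\begin{document}
\title{A sparse FFT for vectors with small support\\ without support detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plonka and Wannenwetsch proved that a vector $\bx\in\C^N$, $N=2^J$, supported on an
unknown interval of length at most $m$ is determined by one short periodization and
any one nonzero Fourier value with odd index. We give a shorter proof in which the
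support interval is never determined: an arbitrary nonzero entry of the
periodization serves as the center of a window, and a single identity locates this
window. The same identity yields recovery from fewer than $4m$ samples in
${\cal O}(m\log m)$ operations, and an ${\cal O}(m\log N)$ algorithm with an
explicit error bound for noisy samples.
\end{abstract}

\noindent
\textbf{Key words.} sparse FFT, small support, periodization, deterministic recovery\\
\textbf{AMS Subject classifications.} 65T50, 42A38

\section{Introduction}

If the nonzero entries of $\bx\in\C^N$ lie in an interval of length $m$, then most
of the discrete Fourier transform of $\bx$ is redundant, even when the position of
the interval is unknown. Plonka and Wannenwetsch \cite[Theorem 3.1]{PW16} showed
that for $N=2^J$ a periodization of length less than $4m$ and one further Fourier
value suffice, and they obtained from this a deterministic ${\cal O}(m\log m)$
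algorithm. The purpose of this paper is to simplify the proof of their result.
\medskip

{\bf Related work.}
The proof in \cite{PW16} is built around the first index of the support interval.
It uses that the periodization has the same support length as $\bx$ and a unique
support interval. It then lifts this interval to a candidate vector in $\C^N$,
describes all other candidates as shifts of this one, and selects the right shift
by comparing Fourier values. That a nonzero Fourier value with odd index exists is
shown by counting the zeros of a trigonometric polynomial. A large one is found
with Ste\v{c}kin's lemma, under an assumption on where this polynomial attains its
maximum \cite[Remarks 3.3 and 3.4]{PW16}. For later accounts of the method see
\cite{W16} and \cite[Section 5.4]{PPST18}. We know of no simpler proof of the
theorem in the literature.

The ingredients that we use have all appeared before. Working with a periodization
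and the phase of one more sample is the idea of \cite{PW16}. That it is enough to
locate one significant index of a short support, and then to take all indices near
it, is to our knowledge due to Bittens \cite{B17}. Her algorithm for periodic
functions uses the Chinese remainder theorem and has a cost depending on $N$.
Reading an index from a quotient of two Fourier values is standard
\cite{HIKP12,LWC13}. Applied to every entry of two short FFTs as in \cite{LWC13},
it also gives the cost ${\cal O}(m\log m)$, but it needs a second full set of
samples and so does not prove the theorem. Locating an index bit by bit in the
presence of noise is standard as well, see \cite{GST08} and \cite[Section 4]{PW16}.
\medskip

{\bf Notations.}
Indices of a vector in $\C^N$ are read modulo $N$. With
$\omega_N:={\rm e}^{-2\pi{\rm i}/N}$, the Fourier transform
$\widehat\bx=\bF_N\bx$ has the entries
$\widehat x_k=\sum_{n=0}^{N-1}x_n\,\omega_N^{kn}$. We say that $\bx$ has
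{\it support length at most} $m$ if its nonzero entries are among
$x_\mu,\dots,x_{\mu+m-1}$ for some $\mu$. The bound $m\ge1$ is known, while $\mu$
is not. We count operations as in \cite[Algorithm 3.2]{PW16}: evaluating
$\omega_N^n$ and reading $n$ from $\omega_N^n$ have unit cost, and a vector is
returned as a block of entries together with its position.
\medskip

{\bf Our contribution.}
We replace the first support index by the index of {\it any} nonzero entry of the
periodization. The theorem of \cite{PW16} then follows in a few lines from the
identity (\ref{key}). The support length of the periodization, the uniqueness of
its support interval, the search for this interval and the family of shifted
candidates are no longer needed. The identity also tells us, before sampling, where
a large Fourier value with odd index lies. At the price of a second short FFT, this
removes the zero counting and Ste\v{c}kin's lemma from the analysis, and the
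solution of a congruence from the algorithm. We assume only the FFT, Fourier
inversion and Parseval's identity.
\medskip

{\bf Organization of the paper.}
Section 2 derives the identity. Section 3 proves the theorem and the bounds on
samples and operations. Section 4 treats noisy data, and Section 5 works through a
small example.

\section{Preliminaries}

Let $N=2^J$ and $2^{L-1}<m\le2^L$, and put $M:=2^{L+1}$, so that $2m\le M<4m$.
If $L\ge J-1$, then $N<4m$, and the usual inverse FFT already needs fewer than $4m$
samples and ${\cal O}(m\log m)$ operations. We therefore assume $L<J-1$, so that
$R:=N/M$ is even. The {\it periodization} $\bp\in\C^M$ of $\bx$, denoted by
$\bx^{(L+1)}$ in \cite{PW16}, and the {\it window} $W$ are given by
\begin{equation}\label{per}
p_r:=\sum_{\ell=0}^{R-1}x_{r+M\ell},\qquad
W:=\{t\in\Z:\ -M/2\le t<M/2\}.
\end{equation}

\begin{lemma}\label{lem}
Let $\bx\ne\mathbf 0$ have support length at most $m$. Then $\bp\neq\mathbf 0$, and
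for every $r$ with $p_r\ne0$ there is an index $n\equiv r\pmod M$ such that
\begin{equation}\label{win}
x_{n+t}=p_{r+t}\quad(t\in W),\qquad\text{and all other entries of $\bx$ vanish.}
\end{equation}
In particular, for all $k$,
\begin{equation}\label{key}
\widehat x_k=\omega_N^{kn}\sum_{t\in W}p_{r+t}\,\omega_N^{kt}.
\end{equation}
\end{lemma}

\begin{proof}
Let $x_n$ be any nonzero entry. All nonzero entries lie within cyclic distance
$m-1<M/2$ of $n$, hence in $n+W$. This set meets each residue class modulo $M$
exactly once, so $p_{n+t}=x_{n+t}$ for $t\in W$. Thus $\bp\ne\mathbf 0$. If
$p_r\ne0$, we take for $x_n$ a nonzero summand of $p_r$ in (\ref{per}) and obtain
(\ref{win}). Inserting (\ref{win}) into the definition of $\widehat x_k$ gives
(\ref{key}).
\end{proof}

\section{Recovery of $\bx$ from exact Fourier samples}

Once $\bp$ is known, the only unknown in (\ref{win}) is the number $n$, and
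(\ref{key}) is an equation for it. This gives the theorem of Plonka and
Wannenwetsch.

\begin{theorem}[{\cite[Theorem 3.1]{PW16}}]\label{main}
Let $N=2^J$, $2^{L-1}<m\le 2^L$ and $L<J-1$. A vector $\bx\in\C^N$ with support
length at most $m$ is uniquely determined by, and can be computed from, its
periodization $\bp$ of length $2^{L+1}$ and any one value $\widehat x_k\neq0$ with
odd index $k$.
\end{theorem}

\begin{proof}
Since $\bx\neq\mathbf 0$, we can choose $r$ with $p_r\ne0$. The sum in (\ref{key})
is known from $\bp$, and it is nonzero because $\widehat x_k\ne0$. Dividing by it
gives $\omega_N^{kn}$. As $k$ is coprime to $N$, this determines $n$ modulo $N$,
and (\ref{win}) gives $\bx$.
\end{proof}

For an algorithm we must also obtain $\bp$ and a suitable $k$ from few samples.
Both come from (\ref{key}). Since $\omega_N^R=\omega_M$ and $n\equiv r\pmod M$,
this identity reads for $k=Rj+\kappa$
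\begin{equation}\label{coset}
\widehat x_{Rj+\kappa}
=\omega_N^{\kappa n}\sum_{t\in W}\big(p_{r+t}\,\omega_N^{\kappa t}\big)\,
\omega_M^{j(r+t)},\qquad j=0,\dots,M-1.
\end{equation}
The sum is a Fourier transform of length $M$, because $r+t$ runs through all
residues modulo $M$. We use it with $\kappa=0$ and $\kappa=1$.

\begin{algorithm}[Recovery from exact samples]\label{alg1}\ \\
\textbf{Input:} access to $\widehat\bx\in\C^N$, a bound $m$ for the support length
of $\bx$.
\begin{enumerate}
\item Compute $\bp:=\bF_M^{-1}(\widehat x_{Rj})_{j=0}^{M-1}$. If $\bp=\mathbf 0$,
return $\mathbf 0$. Otherwise choose any $r$ with $p_r\ne0$.
\item Define $\bv\in\C^M$ by $v_{r+t}:=p_{r+t}\,\omega_N^{t}$, $t\in W$. Compute
$\widehat\bv=\bF_M\bv$ and choose $j$ with $|\widehat v_j|$ maximal.
\item Read $n$ from $\omega_N^n=\widehat x_{Rj+1}/\widehat v_j$.
\end{enumerate}
\textbf{Output:} the vector with $x_{n+t}=p_{r+t}$ for $t\in W$ and zeros elsewhere.
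\end{algorithm}

\begin{theorem}\label{cost}
Algorithm {\rm\ref{alg1}} recovers every $\bx$ with support length at most $m$ from
fewer than $4m$ Fourier samples in ${\cal O}(m\log m)$ operations.
\end{theorem}

\begin{proof}
The case $\bx=\mathbf 0$ is clear. Otherwise, (\ref{coset}) with $\kappa=0$ says
that $\widehat x_{Rj}=\widehat p_j$, so step 1 finds the periodization, which is
nonzero. With $\kappa=1$ it says that
$\widehat x_{Rj+1}=\omega_N^n\,\widehat v_j$. As $\bv\ne\mathbf 0$, the chosen
$\widehat v_j$ is nonzero. Hence step 3 finds $n$, and the output is $\bx$ by
(\ref{win}). We have used two FFTs of length $M$, ${\cal O}(M)$ further operations
and $M+1$ samples. Finally $M+1<4m$, since $M<4m$ and both numbers are even.
\end{proof}

\begin{remark}
The additional sample is never small. By Parseval's identity the mean of the
numbers $|\widehat v_0|^2,\dots,|\widehat v_{M-1}|^2$ is
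$\|\bv\|_2^2=\|\bx\|_2^2$. Hence the index chosen in step 2 satisfies
$|\widehat x_{Rj+1}|\ge\|\bx\|_2$.
\end{remark}

\begin{remark}
Powers of two play no role in the proofs of Lemma \ref{lem} and Theorem \ref{main}.
They hold unchanged for every $N$, every divisor $M\ge2m-1$ of $N$ and every $k$
coprime to $N$.
\end{remark}

\section{Recovery of $\bx$ from noisy Fourier samples}

Suppose now that $\bx\neq\mathbf 0$ and that we can only read values
$\widehat y_k$ with $|\widehat y_k-\widehat x_k|\le\delta$. Put
\[
\bz^{(\kappa)}:=\bF_M^{-1}(\widehat x_{Rj+\kappa})_{j=0}^{M-1},\qquad
\widetilde\bz^{(\kappa)}:=\bF_M^{-1}(\widehat y_{Rj+\kappa})_{j=0}^{M-1}.
\]
With $r$ and $n$ as in Lemma \ref{lem}, formula (\ref{coset}) and Parseval's
identity give
\begin{equation}\label{z}
z^{(\kappa)}_{r+t}=\omega_N^{\kappa(n+t)}\,p_{r+t}\quad(t\in W),\qquad
\|\widetilde\bz^{(\kappa)}-\bz^{(\kappa)}\|_2\le\delta .
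\end{equation}
The end points of the support may be hidden by the noise, but we do not need them.
We center the window at the largest entry and find $n$ one binary digit at a time.

\begin{algorithm}[Recovery from noisy samples]\label{alg2}\ \\
\textbf{Input:} access to $\widehat{\mathbf y}\in\C^N$, a bound $m$ for the support
length of $\bx$.
\begin{enumerate}
\item Compute $\bq:=\widetilde\bz^{(0)}$, choose $r$ with $|q_r|$ maximal, and set
$n':=r$.
\item For $K=2M,4M,\dots,N$, compute
\[
w:=\omega_K^{-n'}\,\widetilde z^{(N/K)}_r
=\frac{\omega_K^{-n'}}{M}\sum_{j=0}^{M-1}\widehat y_{Rj+N/K}\,\omega_M^{-jr},
\]
and replace $n'$ by $n'+K/2$ if $|w+q_r|<|w-q_r|$.
\end{enumerate}
\textbf{Output:} the vector $\bx'$ with $x'_{n'+t}=q_{r+t}$ for $t\in W$ and zeros
elsewhere.
\end{algorithm}

\begin{theorem}\label{noise}
Algorithm {\rm\ref{alg2}} takes ${\cal O}(m\log N)$ operations. If $\bx$ has
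support length at most $m$ and $\|\bx\|_\infty>3\delta$, then
$\|\bx'-\bx\|_2\le\delta$.
\end{theorem}

\begin{proof}
The cost is that of one FFT and $\log_2(N/M)$ sums, each of length $M$. Since
$\|\bp\|_\infty=\|\bx\|_\infty$ and $\|\bq-\bp\|_2\le\delta$, we have
$|q_r|>2\delta$ and thus $p_r\ne0$. Let $n$ be given by Lemma \ref{lem}, so that
$n'\equiv n\pmod M$ after step 1.

Assume that $n'\equiv n\pmod{K/2}$ before the pass with parameter $K$. Then
$\sigma:=\omega_K^{n-n'}$ is $1$ if $n'\equiv n\pmod K$, and $-1$ otherwise. By
(\ref{z}) we have $|w-\sigma p_r|\le\delta$, and therefore
\[
|w-\sigma q_r|\le2\delta<2|q_r|-2\delta\le|w+\sigma q_r| .
\]
So $n'$ is changed exactly when $\sigma=-1$, and afterwards $n'\equiv n\pmod K$.
At the end $n'\equiv n\pmod N$, and (\ref{win}) gives
$\|\bx'-\bx\|_2=\|\bq-\bp\|_2\le\delta$.
\end{proof}

The number of operations has the same order as for \cite[Algorithm 4.3]{PW16},
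whose stability is studied there by experiments. That algorithm uses one suitably
chosen sample for each binary digit, whereas Algorithm \ref{alg2} reads $M$.

\begin{remark}
The two remaining theorems of \cite{PW16} also follow from the identity. Taking
moduli in (\ref{z}) gives $|z^{(\kappa)}_\ell|=|p_\ell|$ for all $\ell$, which is
\cite[Theorem 4.1]{PW16}. Next let $K\in\{2M,4M,\dots,N\}$, and let $k$ be an odd
multiple of $N/K$ with $\widehat x_k\neq0$. Given $\bp$ and $\widehat x_k$, formula
(\ref{key}) determines $n$ modulo $K$, and then (\ref{win}) determines the
periodization of length $K$. Since the periodization of length $K/2$ determines
$\bp$, this contains \cite[Theorem 4.2]{PW16}.
\end{remark}

\section{A numerical example}

Let $N=16$ and $m=2$, so that $M=R=4$, and write $\omega=\omega_{16}$. Let the
nonzero entries of $\bx$ be $x_7=1$ and $x_8=-\omega^{-1}$. Then
$\widehat x_1=0$, and the support of $\bp=(-\omega^{-1},0,0,1)^T$ wraps around the
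end of the vector.

For $r=3$, Algorithm \ref{alg1} forms $\bv=(-1,0,0,1)^T$, whose Fourier value of
largest modulus is $\widehat v_2=-2$. It therefore reads
$\widehat x_9=-2\omega^7$ and finds $n=7$. For $r=0$, the vector $\bv$ is
multiplied by $\omega^{-1}$, and the same sample gives $n=8$. The two windows
$\{5,\dots,8\}$ and $\{6,\dots,9\}$ differ, but both outputs equal $\bx$.

\end{document}
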